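# Quasi-Polynomial Approximation Schemes for Connected Coverage in the Plane, for Every Ratio of Sensing to Communication Radius

Claude

*Autonomous unpublished manuscript*

**Abstract**

Routers in the plane have a common communication radius $R_c$ and a common sensing radius $R_s$. Given weighted clients, one seeks either a connected set of at most $k$ routers that covers the largest weight, or a cheapest connected set that covers a prescribed weight. To our knowledge, constant-factor approximations were available only for bounded $R_s/R_c$.

We give deterministic quasi-polynomial-time approximation schemes for both problems, with no dependence on $R_s/R_c$. The maximization scheme uses no extra routers, and the minimization scheme allows arbitrary router costs. Both extend to disks of arbitrary radii in any planar graph metric, provided that the distance at which a disk covers a client is its radius plus a term depending only on the client. In contrast, with one communication radius and two nearly equal sensing radii, the minimization problem is as hard as group Steiner tree on trees.

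## 1 Introduction

A wireless network must reach its clients, and its routers must reach one another. Kuo, Lin and Tsai [16] asked for a connected set of $k$ routers that serves as many clients as possible. Gupta et al. [10] asked for a smallest connected set that serves all of them, the *connected sensor cover* problem.

Huang, Mari, Mathieu, Mitchell and Mustafa [12] studied the case of uniformly spread clients, with the same unit disks defining both coverage and connectivity. This is the *Maximum Area Connected Subset* problem (MACS). They gave a $\frac12$-approximation, and a polynomial-time approximation scheme (PTAS) that may add $\varepsilon k$ disks from outside the input. Their work suggests that geometry makes connected coverage much easier than it is in general graphs.

In MACS, two routers that serve the same client are adjacent. When the sensing radius is much larger than the communication radius, a client may instead be served by any of a large number of routers, all far apart in the network. The problem then resembles group Steiner tree, and the best guarantees we know that are independent of $R_s/R_c$ are those for general graphs. We show that the geometry still suffices for near-optimal solutions.

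**Our Contributions.** We give a quasi-polynomial-time approximation scheme (QPTAS) for covering a prescribed weight at minimum cost, with arbitrary costs (Theorem 1). We then give a QPTAS for maximizing the covered weight with at most $k$ routers, without resource augmentation (Theorem 2). Both hold for every ratio $R_s/R_c$.

The theorems are proved for disks of arbitrary radii in a planar graph metric. Hence they also apply to MACS with unequal disks, and to minimum-weight connected dominating set and node-weighted Steiner tree in disk graphs (Corollary 1).

On the negative side, sensing radii cannot vary independently of communication radii. Two sensing radii, arbitrarily close in ratio, already give polylogarithmic hardness (Theorem 3). We do not obtain polynomial running times.

**Related work.** Wu et al. [22] approximate connected sensor cover within a polylogarithmic factor. They also obtain a factor proportional to the largest hop distance between sensors with overlapping sensing regions. Huang, Li and Shi [13] give constant factors for both unit-cost problems when $R_s/R_c$ is bounded. For unbounded ratios one can apply the algorithms of Belgi and Nutov [3] for submodular orienteering and group Steiner tree. When routers that share a client are adjacent, the method of Khuller et al. [14] gives a constant factor for maximization.

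| | bounded $R_s/R_c$, polynomial time | any $R_s/R_c$, polynomial time | any $R_s/R_c$, quasi-polynomial time |
|---|---|---|---|
| maximum coverage | $\Omega(1)$ [13] | $\Omega(1/\log n)$ [3] | $1-\varepsilon$ (Theorem 2) |
| minimum cover | $O(1)$ [13] | $O(\log^2 n)$ [3] | $1+\varepsilon$ (Theorem 1) |

*Figure 1: Approximation bounds for routers of unit cost.*

Without connectivity, maximum coverage by disks has a PTAS [5], and Mustafa, Raman and Ray [20] gave a QPTAS for weighted disk cover. With connectivity, there are PTASs for Steiner tree [15] and minimum-weight connected dominating set [23] in unit disk graphs, and for planar group Steiner tree when the groups correspond to faces [2]. Edge-weighted planar $k$-MST has a QPTAS [8], recently improved to a randomized PTAS by Le [17].

We build on several known ideas. Guessing a balanced separator of the unknown optimum is the method of Adamaszek and Wiese [1]. Separators in its Voronoi diagram come from Marx and Pilipczuk [19], and were combined with sampling in [21]. Buying paths to decouple subproblems appears, for example, in [9], and plays the role of the augmentation disks of [12]. Giving up a little profit to recover budget comes from orienteering [4, 6]. Our task is to make one separator decouple both coverage and connectivity, and then to pay for it from within the solution.

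## 2 Formal definitions and summary of results

**Definition 1.** An *instance* consists of the following.

- A connected planar graph $\Gamma$ with nonnegative edge lengths and shortest-path distance $d$.
- A set $X$ of *disks*. Disk $v$ has a center $c_v\in V(\Gamma)$, a radius $r_v\ge0$ and a cost $w_v\ge0$.
- A set $Q$ of *clients*. Client $q$ has a location $z_q\in V(\Gamma)$, a weight $p_q\ge0$ and a range $\rho_q$ of either sign.

Put $\delta_v(x)=d(x,c_v)-r_v$. Disk $v$ *covers* $q$ if $\delta_v(z_q)\le\rho_q$. Disks $u,v$ are adjacent in the graph $G$ if $d(c_u,c_v)\le r_u+r_v$. A set $S\subseteq X$ is *connected* if $G[S]$ is connected.

All numbers are rational, and $n$ bounds $|V(\Gamma)|$, $|X|$ and $|Q|$. We write $w(\cdot)$ and $p(\cdot)$ for total cost and total weight. Running times omit a factor polynomial in the input length.

**Theorem 1** (Minimum cost). *Given an instance, an attainable quota $P_0$ and $\varepsilon\in(0,1)$, a deterministic algorithm computes in time $2^{O(\varepsilon^{-2}\log^9n)}$ a connected set that covers weight at least $P_0$. Its cost is at most $1+\varepsilon$ times the minimum cost of such a set.*

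**Theorem 2** (No augmentation). *Given an instance, an integer $k\geq 1$ and $\varepsilon\in(0,1)$, a deterministic algorithm computes in time $2^{O(\varepsilon^{-2}\log^9n)}$ a connected set of at most $k$ disks. It covers at least $1-\varepsilon$ times the maximum weight covered by such a set.*

**Corollary 1.** *The following problems in the Euclidean plane, given with their geometric representations, have a QPTAS:*

1. *maximum coverage by at most $k$ connected routers, and minimum-cost connected sensor cover, for a finite set of clients and any common radii $R_c$ and $R_s$;*
2. *MACS with disks of arbitrary radii;*
3. *minimum-weight connected dominating set and node-weighted Steiner tree in disk graphs.*

*Proof.* Let $\Gamma$ be the arrangement of all segments between centers and client locations. It preserves the distances between these points. Each adjacency or coverage condition compares one square root with a rational. Rounding edge lengths down to polynomially many bits therefore changes none of these conditions.

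For (1), take $r_v=R_c/2$ and $\rho_q=R_s-R_c/2$. For (2), put a client of range $0$ in each face of the arrangement of disks that lies inside some disk, weighted by a sufficiently close approximation of its area. For (3), give each disk $v$ that must be dominated a client at $c_v$ of range $r_v$. For Steiner tree, these disks are the terminals. They are given cost zero and added to the output. □

In particular, none of these problems is APX-hard unless $\mathrm{NP}\subseteq\mathrm{DTIME}(2^{\mathrm{polylog}\,n})$. A small change to the model has a very different outcome.

**Theorem 3** (Two sensing radii). *Fix $\eta,\xi\in(0,1)$. Suppose that all routers have communication radius $1$, and each has sensing radius $R$ or $(1+\eta)R$, where $R$ is part of the input. Then minimum connected sensor cover has no quasi-polynomial-time $O(\log^{2-\xi}n)$-approximation, unless $\mathrm{NP}\subseteq\mathrm{ZTIME}(2^{\mathrm{polylog}\,n})$.*

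## 3 Separators made of few walks

The walks in the next lemma need not be shortest paths, and they may cross one another freely.

**Lemma 1.** *Consider a planar graph with $N\le n$ vertices, nonnegative vertex weights, and $r$ vertices called roots. Suppose that each vertex is given a walk to some root. Then there are $O(\sqrt r\log n)$ of these walks such that, after their vertices are deleted, every component has at most half of the total weight.*

*Proof.* We may assume that the graph is simple, that $N\ge4$, and, by erasing loops, that the walks are paths.

*Step 1: a forest.* Give the paths independent uniform priorities in $[0,1]$. The *leader* of a vertex is the path of highest priority through it. The *parent* of a non-root vertex is the next vertex on its leader.

Along parent pointers, the priority of the leader never decreases. While it stays constant, we advance along a single path. So the pointers define a spanning forest with $r$ rooted trees.

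We count leaders by the record argument used for least-element lists [7]. Follow the pointers from a fixed vertex. At each vertex reached, reveal one at a time the unrevealed priorities of the paths through it. At the end, reveal all remaining priorities. The revealed values are independent and uniform, and each leader encountered is a record of this sequence.

The record indicators are independent, with probabilities $1/i$. Their sum $Y$ thus satisfies
$$\mathbb E\,2^Y=\prod_{i\le N}(1+1/i)=N+1,$$
and $\Pr[Y\ge2\log_2(N+1)]\le1/(N+1)$. By a union bound, we can fix priorities for which every forest path to a root is covered by $O(\log n)$ of the given paths.

*Step 2: a separator.* Triangulate the graph. Let $\Lambda$ be the dual graph without the duals of forest edges. It is connected and planar, with $2N-4$ vertices and $2N-6+r$ edges. Repeatedly deleting leaves and suppressing vertices of degree two leaves $O(r)$ vertices. By the planar separator theorem [18], $\Lambda$ has treewidth $O(\sqrt r)$.

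Move the weight of each vertex to an incident face. There is then a set $\Phi$ of $O(\sqrt r)$ faces such that each component of $\Lambda-\Phi$ has at most half of the weight. Let $Z$ be the union of the forest paths from the vertices of these faces to their roots.

We claim that if an edge $e$ has an endpoint outside $Z$, then its two faces lie in one component of $\Lambda-\Phi$. This is immediate if $e$ is not a forest edge. Otherwise the subtree below $e$ avoids $Z$, since $Z$ is closed under taking parents. Walk around this subtree from one side of $e$ to the other. The walk crosses only non-forest edges, and visits only faces incident to the subtree. None of these faces is in $\Phi$, which proves the claim.

Hence all faces incident to one component of the graph minus $Z$ lie in one component of $\Lambda-\Phi$. So $Z$ is a balanced separator, and by Step 1 it is covered by $O(\sqrt r\log n)$ given paths. □

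## 4 Proof of Theorem 1: QPTAS for minimum cost

### 4.1 Overview of the method

- We mark a few disks of the unknown solution, so that all its other disks have cheap paths in $G$ to a mark.
- We draw these paths in $\Gamma$, and cut each one short before it crosses too much of the solution's Voronoi diagram. Lemma 1 selects a few that separate the clients.
- We buy the selected paths. A client whose disk lies across the separator is then covered by a bought disk, or by one of a few disks that we pay for on both sides.
- The algorithm guesses the paths and recurses on the two sets of clients.

### 4.2 Links, splits and divisions

Let $B_v=\{x\in V(\Gamma):\delta_v(x)\le0\}$. By subdividing edges, we may assume that any two adjacent disks $u,v$ have a common vertex $m_{uv}\in B_u\cap B_v$. This increases $n$ only polynomially. Logarithms are to base $2$ unless indicated.

For each vertex $x$ and disk $v$, fix a shortest path from $x$ to $c_v$, the *spoke* from $x$ to $v$. For each pair of disks in the same component of $G$, fix a cheapest path in $G$ between them. A *link* is a subpath, in either direction, of one of these cheapest paths. In particular, a single disk is a link.

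The *trace* of a link is the walk in $\Gamma$ that visits its centers in order, passing from $c_u$ to $c_v$ along the two spokes from $m_{uv}$. Each vertex of the trace lies in $B_u$ for some disk $u$ of the link. An *arc* is a subwalk of a spoke or of a trace. There are $n^{O(1)}$ links and arcs.

Let $C$ be a sufficiently large absolute constant, and set
$$h=\lceil\log_{4/3}n\rceil,\qquad L=\lceil C\sqrt t\,\log^{3/2}n\rceil,\qquad\gamma=\frac{900L\log n}{t}.$$
The integer $t=O(\varepsilon^{-2}\log^7n)$ is chosen so that $\gamma\le\varepsilon/(2h)$.

**Definition 2.** Let $Q'\subseteq Q$, and let $Z$ be the vertex set of at most $t$ arcs. Put two clients of $Q'$ in the same class if they lie in the same component of $\Gamma-Z$. Each client located on $Z$ is a class by itself. Order the classes by a fixed rule. A *split* of $Q'$ is a partition $(Q_1,Q_2)$ in which $Q_1$ is the union of an initial segment of the classes, for some such $Z$.

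A client set has $n^{O(t)}$ splits.

A subproblem comes with a set $\mathcal T$ of links that are already paid for. Let $V(\mathcal T)$ be the set of their disks. Two objects, each a disk or a link, *touch* if a disk of one equals or is adjacent to a disk of the other.

**Definition 3.** Let $J(S,\mathcal T)$ be the graph whose nodes are the disks of $S$ and the links of $\mathcal T$, and whose edges are the touching pairs. The set $S$ is *attached* to $\mathcal T$ if every component contains a link. Its *signature* is the partition of $\mathcal T$ given by the components.

For a partition $\Sigma$ of $\mathcal T$, the *$\Sigma$-edges* join links in the same block. The set $S$ is *$\Sigma$-connected* if $J(S,\mathcal T)$ together with the $\Sigma$-edges is connected.

The partition $\Sigma$ records connections made outside the subproblem. When links are added to $\mathcal T$, we extend $\Sigma$ by singletons.

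The *owner* in $S$ of a vertex $x$ is the disk of $S$ that minimizes $\delta_v(x)$, with ties broken by a fixed order on $X$. Call $S$ *reduced* if it is disjoint from $V(\mathcal T)$ and each of its disks owns its own center.

If $u\ne v$ owns $c_v$, then $\delta_u\le\delta_v$ everywhere, so $u$ touches and covers everything that $v$ does. Similarly, a disk of $V(\mathcal T)$ is redundant in $S$. We can therefore make $S$ reduced by deleting disks, without affecting $\Sigma$-connectivity or the clients covered by $S\cup V(\mathcal T)$.

**Definition 4.** A *configuration* consists of:

- a set $\mathcal T$ of between $1$ and $t$ links, and a partition $\Sigma$ of it;
- a nonempty, reduced, $\Sigma$-connected set $S$;
- client sets $Q^*\subseteq Q'$ such that $|Q^*|\ge2$ and $S\cup V(\mathcal T)$ covers $Q^*$.

A *division* of the configuration consists of:

- a set $\mathcal T'\supseteq\mathcal T$ with at most $\gamma t$ new links;
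- a split $(Q_1,Q_2)$ of $Q'$ with $|Q_i\cap Q^*|\le\frac34|Q^*|$ for $i=1,2$;
- sets $S_1,S_2$ attached to $\mathcal T'$, such that the join of $\Sigma$ and their two signatures has a single block.

The *cost* of the division is $w(V(\mathcal T')\setminus V(\mathcal T))+w(S_1)+w(S_2)$. Its *value* is the weight of the clients of $Q_i\cap Q^*$ covered by $S_i\cup V(\mathcal T')$, summed over $i=1,2$.

### 4.3 Cutting the Voronoi diagram

Fix a configuration. The *cell* of $v\in S$ is the set of vertices that it owns. Its *core* is the part of its cell in $B_v$. Let $H$ be the graph on $S$ that joins two disks if they are adjacent in $G$ and some edge of $\Gamma$ joins their cores. Cells, cores and $H$ always refer to this original set $S$.

**Lemma 2.** *If $v$ owns $x$, then $v$ owns the whole spoke from $x$ to $v$. Hence the cell and the core of $v$ are connected and contain $c_v$. Moreover, $H$ and $G[S]$ have the same components.*

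*Proof.* For $y$ on the spoke, $\delta_v(x)=\delta_v(y)+d(x,y)$, while $\delta_u(x)\le\delta_u(y)+d(x,y)$ for every $u$. So a disk preferred to $v$ at $y$ would also be preferred at $x$.

Let $u,v\in S$ be adjacent. Take consecutive vertices $x,y$ of the spoke from $m_{uv}$ to $u$, with owners $a,b$. Both vertices lie in $B_u$, hence in the cores of their owners. Also
$$\delta_b(x)\le\delta_b(y)+d(x,y)\le\delta_u(y)+d(x,y)=\delta_u(x)\le0.$$
Thus $x\in B_a\cap B_b$, so $a=b$ or $ab\in E(H)$. It follows that $H$ connects the owner of $m_{uv}$ to $u$. In the same way, it connects this owner to $v$. □

**Lemma 3.** *Let $M\subseteq S$ have at most $3t$ disks. For each $v\in S$, let $\lambda_v$ be a link from $v$ to a disk of $M\cup V(\mathcal T)$. Let $\mu_1,\mu_2$ be nonnegative weights on $S$. Then there are sets $I,U\subseteq S$ of at most $L$ disks each, and a union $Z$ of at most $4L$ arcs, with the following properties.*

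*(a) Each component of $\Gamma-Z$ contains at most half of the clients of $Q^*$.*

*(b) Each vertex of $Z$ lies in the cell of a disk of $I\cup U$, or in $B_u$ for a disk $u$ on a link of $\mathcal T\cup\{\lambda_v:v\in I\}$.*

*(c) The disks of $S\setminus U$ whose cells meet $Z$ lie outside $M$. Their total $\mu_i$-weight is at most $L\mu_i(S)/t$, for $i=1,2$.*

*Proof.* For a vertex $x$ with owner $v$, define a walk $\omega_x$. It follows the spoke to $v$, and then the trace of $\lambda_v$. If $\lambda_v$ ends on a link of $\mathcal T$, it continues along that link's trace to the link's first center.

Suppose that the cells met by $\omega_x$ have total $\mu_i$-weight above $\mu_i(S)/t$. Let $A_{x,i}$ be the set of owners met by the shortest prefix with this property. A sample of $\lceil t\ln n\rceil+1$ disks, drawn independently in proportion to $\mu_i$, misses a given $A_{x,i}$ with probability less than $1/n$. So there is a set $A$ of $O(t\log n)$ disks, with $M\subseteq A\subseteq S$, that meets every $A_{x,i}$.

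Stop $\omega_x$ at its first vertex owned by a disk $u\in A$, if there is one, and append the spoke from there to $u$. The resulting walk consists of at most four arcs. Apart from the cell of $u$, it meets no cell of $A$, and it meets cells of total $\mu_i$-weight at most $\mu_i(S)/t$.

These walks have at most $|A|+|\mathcal T|=O(t\log n)$ distinct endpoints. Apply Lemma 1, weighting each vertex by the number of clients of $Q^*$ located there. It selects at most $L$ walks. Let $Z$ be their union, $I$ the owners of their starting vertices, and $U$ the disks at which they were stopped. Properties (a) and (c) hold by construction, and (b) follows from Lemma 2. □

For such a set $Z$, every class of Definition 2 contains at most half of $Q^*$. The shortest initial segment with at least a quarter of $Q^*$ therefore gives a split as required in Definition 4. Assign each component of $\Gamma-Z$ to the *side*, $1$ or $2$, that contains its clients. Components without clients go to side $1$.

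For $S^\circ\subseteq S$ and $\mathcal T'\supseteq\mathcal T$, define $J^\circ(S^\circ,\mathcal T')$ from $J(S^\circ,\mathcal T')$ by adding the $\Sigma$-edges and keeping, between two disks, only the edges of $H$. By Lemma 2, $J^\circ(S,\mathcal T)$ is connected.

**Lemma 4.** *Suppose that $J^\circ(S^\circ,\mathcal T')$ is connected and that $\mathcal T'$ has at most $\gamma t$ new links. Let $D$ be the set of disks in $S^\circ\setminus V(\mathcal T')$ whose cores meet $Z$, and suppose that each of them touches a link of $\mathcal T'$.*

*Let $S_i$ consist of $D$ and the disks of $S^\circ\setminus V(\mathcal T')$ whose cores lie on side $i$. Then these sets form a division of cost*
$$w\big((S^\circ\cup V(\mathcal T'))\setminus V(\mathcal T)\big)+w(D).$$

*Proof.* Deleting the disks of $V(\mathcal T')$ from $S^\circ$ keeps $J^\circ$ connected, because a link touches all neighbors of its disks. No edge of $H$ joins $S_1\setminus D$ to $S_2\setminus D$. So every remaining edge is a $\Sigma$-edge, or belongs to $J(S_1,\mathcal T')$ or $J(S_2,\mathcal T')$.

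The nodes common to these two graphs are the links and the disks of $D$. Each disk of $D$ is joined to the same link in both graphs. A path in $J^\circ$ that starts in $S_i$ stays in $J(S_i,\mathcal T')$ until its first common node, so $S_i$ is attached. Breaking a path between two links at its common nodes shows that the three partitions join to one block. Finally, only the disks of $D$ are counted twice in the cost. □

### 4.4 A key structural lemma

We use a standard way of marking a tree with nonnegative node weights of total $W$. Root the tree. Repeatedly mark a deepest node whose remaining subtree weighs more than $W/t$, and cut that subtree off. This marks fewer than $t$ nodes, and deleting them leaves components of weight at most $W/t$.

**Lemma 5.** *Every configuration has a division of cost at most $(1+\gamma)w(S)$ and value $p(Q^*)$.*

*Proof.* Mark a spanning tree of $J^\circ(S,\mathcal T)$ according to cost, with links weighing zero. Let $M$ be the set of marked disks. Each $v\in S$ has a path in $G$ to a disk of $M\cup V(\mathcal T)$ that costs at most $w(S)/t$, not counting its last disk. Let $\lambda_v$ be the fixed cheapest path with the same ends.

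Apply Lemma 3 with $\mu_1=\mu_2=w$. Form $\mathcal T'$ by adding to $\mathcal T$ the links $\lambda_v$ for $v\in I$, and the disks of $U$ as single-disk links. Take $S^\circ=S$. Each new link contains a disk of $S$, so $J^\circ(S,\mathcal T')$ is connected. Since $I\cup U\subseteq V(\mathcal T')$, property (b) gives:

> (∗) If the owner of $z\in Z$ is not in $V(\mathcal T')$, then $z\in B_u$ for some $u\in V(\mathcal T')$.

Hence each disk of $D$ touches a link, and Lemma 4 applies. The new links add at most $Lw(S)/t$ to the cost. By (c), $w(D)\le Lw(S)/t$. This proves the cost bound.

Now take a client $q\in Q_i\cap Q^*$ that $V(\mathcal T')$ does not cover. It is covered by the owner $v$ of $z_q$, and $v\notin V(\mathcal T')$. We show that $v\in S_i$.

If the spoke from $z_q$ to $v$ avoids $Z$, then $c_v$ lies on side $i$. The core of $v$ is connected, so it lies on side $i$ or meets $Z$. In both cases $v\in S_i$.

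Otherwise the spoke contains a vertex $z\in Z$. By Lemma 2 and (∗), $\delta_u(z)\le0$ for some $u\in V(\mathcal T')$. If $\delta_v(z)>0$, then
$$\delta_u(z_q)\le d(z_q,z)+\delta_u(z)<d(z_q,z)+\delta_v(z)=\delta_v(z_q)\le\rho_q,$$
so $u$ would cover $q$. Therefore $z$ is in the core of $v$, and $v\in D\subseteq S_i$. □

### 4.5 The recursive algorithm

Assume for now that costs are integers between $0$ and $n/\varepsilon$. In a call with clients $Q'$ and links $\mathcal T$, the *value* of a set $S$ is the weight of the clients of $Q'$ covered by $S\cup V(\mathcal T)$.

**Algorithm 1:** $\mathrm{Solve}(j,Q',\mathcal T)$.

1. For every set $\mathcal T'\supseteq\mathcal T$ of at most $3t$ links, form the candidate $V(\mathcal T')\setminus V(\mathcal T)$.
2. If $j>0$, consider every set $\mathcal T'\supseteq\mathcal T$ of at most $t$ links and every split $(Q_1,Q_2)$ of $Q'$. For each choice of $S_i\in\mathrm{Solve}(j-1,Q_i,\mathcal T')$, $i=1,2$, form the candidate $(S_1\cup S_2\cup V(\mathcal T'))\setminus V(\mathcal T)$.
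3. Among the candidates attached to $\mathcal T$, return one of maximum value for each signature and each cost.

A call makes $n^{O(t)}$ recursive calls and returns $n^{O(t)}$ sets. Starting from $j=h$, the running time is $n^{O(th)}=2^{O(\varepsilon^{-2}\log^9n)}$.

**Lemma 6.** *Let $\alpha\ge1\ge\beta\geq 0$. Suppose that every configuration has a division of cost at most $\alpha w(S)$ and value at least $\beta p(Q^*)$.*

*Let $0\le j\le h$ and $1\le|\mathcal T|\le1+(h-j)\gamma t$. Suppose that $S$ is $\Sigma$-connected, and that $S\cup V(\mathcal T)$ covers a set $Q^*\subseteq Q'$ of at most $(4/3)^j$ clients. Then $\mathrm{Solve}(j,Q',\mathcal T)$ contains a $\Sigma$-connected set of cost at most $\alpha^jw(S)$ and value at least $\beta^jp(Q^*)$.*

*Proof.* For an attached set, $\Sigma$-connectivity depends only on the signature. So it suffices to exhibit a suitable candidate. Note that $1+h\gamma t\le t$. We may assume that $S$ is reduced. If it is empty, it is a candidate of step 1.

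Suppose that $|Q^*|\le1$, which includes the case $j=0$. In $J(S,\mathcal T)$ with the $\Sigma$-edges, take a minimal tree that contains $\mathcal T$ and, if needed, a disk covering the client. Cut it at these nodes and at its branching nodes. This gives at most $2|\mathcal T|$ paths.

Each of these paths, other than an edge between two links, corresponds to a path in $G$. Replace it by the fixed cheapest path with the same ends. The result is a candidate of step 1 that is $\Sigma$-connected, costs at most $w(S)$, and has value at least $p(Q^*)$.

If $|Q^*|\ge2$, take the assumed division and use induction on $j$. The set $S_1$ is $\Sigma_1$-connected, where $\Sigma_1$ is the join of $\Sigma$ and the signature of $S_2$. Apply induction to $S_1$ and the clients of $Q_1\cap Q^*$ covered by $S_1\cup V(\mathcal T')$. This gives a $\Sigma_1$-connected set $S_1'$ in the first recursive list.

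Now $S_2$ is $\Sigma_2$-connected, where $\Sigma_2$ is the join of $\Sigma$ and the signature of $S_1'$. Induction gives a $\Sigma_2$-connected set $S_2'$ in the second list.

The candidate formed from $S_1'$ and $S_2'$ is $\Sigma$-connected. Its cost is at most $\alpha^{j-1}$ times that of the division. Since $Q_1$ and $Q_2$ are disjoint, its value is at least $\beta^{j-1}$ times that of the division. □

*Proof of Theorem 1.* Guess the most expensive disk $v_0$ of an optimal solution, and delete all costlier disks. If $w_{v_0}>0$, round costs down to multiples of $\varepsilon w_{v_0}/n$ and scale them to integers. The rounding changes the cost of any set by at most $\varepsilon\,\mathbf{OPT}$.

Run $\mathrm{Solve}(h,Q,\{v_0\})$ and add $v_0$ to each returned set. Every resulting set is connected. By Lemmas 5 and 6, one of them meets the quota and costs at most $((1+\gamma)^h+\varepsilon)\mathbf{OPT}\le(1+2\varepsilon)\mathbf{OPT}$. Rescaling $\varepsilon$ completes the proof. □

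## 5 Proof of Theorem 2: no augmentation is needed

A solution with $(1+\varepsilon)k$ disks cannot always be trimmed cheaply. It may be a path with half of its covered weight at each end. Instead, we pay for each separator when it is created.

Far from the marked disks, we do not buy the separator at all, and we give up the parts of the solution that it crosses. If it can cross many parts, then the solution has shortcuts. These shortcuts pay for the portion of the separator near the marks.

**Lemma 7.** *If all costs are $1$, every configuration has a division of cost at most $|S|$ and value at least $(1-\gamma)p(Q^*)$.*

*Proof.* Let $P=p(Q^*)$ and $g=58L$. The *profit* of $v\in S$ is the weight of the clients of $Q^*$ that lie in its cell and are not covered by $V(\mathcal T)$. Disk $v$ covers these clients.

**Pieces.** Mark a spanning tree $F$ of $J^\circ(S,\mathcal T)$ according to profit, as in Section 4.4. Then mark the branching nodes of the minimal subtree that contains these marks and $\mathcal T$. Let $M$ be the set of marked disks, so that $|M|\le3t$.

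The *anchors* are the nodes in $M\cup\mathcal T$, and the *anchor disks* are the disks in $M\cup V(\mathcal T)$. A *piece* is a component of $F$ minus the anchors. Each piece has profit at most $P/t$. It is left by one edge of $F$ (a *twig*) or by two (a *bridge*). There are at most $4t$ bridges. For each edge leaving a bridge, fix an anchor disk that realizes the edge. These two disks are the *ends* of the bridge.

The *depth* of a disk is its hop distance in $G$ from the set of anchor disks. For $v\in S$, let $\lambda_v$ be the fixed shortest path to a nearest anchor disk. Depth decreases by one at each step of $\lambda_v$.

Starting from $S^\circ=S$ and $\mathcal T'=\mathcal T$, we discard pieces and add links. We keep the following subgraph $K$ of $J^\circ(S^\circ,\mathcal T')$ connected. It consists of what remains of $F$, the new links, and all touching pairs made of a link and either a link or a disk of $M$. Each remaining piece is joined to the rest of $K$ only by its one or two edges of $F$.

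The *bill* is $|S^\circ|$ plus, for each new link, the number of its disks that are not anchor disks. It starts at $|S|$ and is always at least $|(S^\circ\cup V(\mathcal T'))\setminus V(\mathcal T)|$.

**Claim 1.** *Let $\theta\ge2$ be an integer. Suppose that twelve remaining pieces each contain a disk of depth in $[\theta,2\theta)$ that touches the same link $\lambda_v$. Then we can discard them, add at most $13$ links, keep $K$ connected, and lower the bill by at least $\theta$.*

*Proof.* Add the part $\lambda$ of $\lambda_v$ of depth at most $2\theta$. It raises the bill by at most $2\theta$ and touches all twelve disks. Discard the twelve pieces. The discarded bridges join the components of $K$ into a connected graph. Take a spanning tree of this graph, rooted at the component of $\lambda$.

Consider a bridge in this spanning tree. Let $a$ be its end on the root side, $b$ its other end, and $y$ its chosen disk touching $\lambda$. Let $y'$ be the disk where the path in $F$ from $y$ meets the path through the bridge from $a$ to $b$. The path from $y$ to $a$ contains at least $\theta$ disks of the piece. Since $(\theta-1)/2\ge\theta/4$, one of two cases holds.

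- At least $\theta/4$ of these disks come before $y'$. Add the link from $a$ to $b$.
- At least $\theta/4$ of them come after $y'$. Add the link from $y$ to $b$.

In both cases the link adds to the bill at most the size of the piece minus $\theta/4$. It joins the component of $b$ to its parent component or to $\lambda$, so $K$ becomes connected again.

Each other discarded piece has at least $\theta$ disks and needs no replacement. The bill falls by at least $12\cdot\theta/4-2\theta=\theta$. □

**Phase 1.** Go through the powers of two $\theta\in[2,n]$ in decreasing order. At each one, apply Claim 1 for as long as possible. If it has been applied $g$ times at a single value $\theta$, *halt* the phase and put $\tau=2\theta$. If the phase never halts, put $\tau=2$.

Call a disk of a remaining piece *near* if its depth is less than $\tau$, and *far* otherwise. Let $W$ be the number of near disks at this point. Two facts follow.

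- (A) Each $\lambda_v$ touches far disks in at most $11\log n$ remaining pieces.
- (B) If Phase 1 halted, it lowered the bill by at least $g\tau/2=29L\tau$.

**Claim 2.** *A remaining piece with $s$ near disks can be discarded while keeping $K$ connected. For a twig, this lowers the bill by at least $s$. For a bridge, it needs at most one new link and lowers the bill by at least $s-2\tau$.*

*Proof.* The only nontrivial case is a bridge whose removal leaves two components. List its first end, the near disks on the path through it, and its second end, in this order. Label each end by its own component. Label each listed near disk $y$ by the component in which $\lambda_y$ ends.

Some two consecutive entries $y,y'$ have different labels. Concatenate $\lambda_y$ reversed, the path from $y$ to $y'$, and $\lambda_{y'}$, using the trivial link for an end. This walk joins anchor disks of the two components. Its interior consists of far disks of the piece and at most $2\tau$ other disks. Add the link with the same ends. □

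**Phase 2.** This phase is performed only if $W\ge28t\tau$. Pack the remaining twigs greedily into at most $2t+1$ groups, each of profit at most $P/t$. Make each remaining bridge a group by itself. There are at most $7t$ groups.

Use Claim 2 to discard the $g$ groups with the most near disks, or all groups if there are fewer. Since $g\le t$, the bill falls by at least
$$\frac{gW}{7t}-2g\tau\;\ge\;\frac{gW}{14t}\;\ge\;L\tau+\frac{LW}{t}.\tag{1}$$

**Phase 3.** Apply Lemma 3 to $M$ and the links $\lambda_v$. Let $\mu_1$ be the profit, and let $\mu_2$ be the indicator of the $W$ near disks.

Discard every remaining piece that has a far disk whose core meets $Z$. Replace each such bridge by the link between its ends. The bill does not increase, and $K$ stays connected.

A far disk has depth at least $2$, so it touches no link of $\mathcal T$. By (b), a far disk whose core meets $Z$ therefore lies in $U$ or touches some $\lambda_v$ with $v\in I$. By (A), we have discarded at most $L(11\log n+1)$ pieces in this phase.

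Let $D_0$ be the set of disks of $S^\circ\setminus U$ whose cores meet $Z$. None of them is far, and by (c) none is in $M$. So all are near, and (c) gives $|D_0|\le LW/t$.

*Case 1: Phase 1 halted, or Phase 2 was performed.* For each $v\in I$, add the part of $\lambda_v$ of depth at most $\tau$. It ends at an anchor disk, so $K$ stays connected. The bill rises by at most $L\tau$. Each disk of $D_0$ has depth at most $\tau-1$, so by (b) it now touches a link of $\mathcal T'$.

We must pay at most $L\tau+LW/t$ for these links and for a second copy of $D_0$. If Phase 2 was performed, (1) covers this amount. Otherwise $W<28t\tau$, and (B) covers it.

*Case 2: neither happened.* Then $\tau=2$ and $W<56t$, so $|D_0|<56L$. Add each disk of $D_0$ as a single-disk link. This does not change $S^\circ\cup V(\mathcal T')$, and no disk will be paid for twice.

In both cases, finish by adding each disk of $U\cap S^\circ$ as a single-disk link. This also leaves $S^\circ\cup V(\mathcal T')$ unchanged. The graph $J^\circ(S^\circ,\mathcal T')$ is connected, and the number of new links is at most
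$$13g\log n+g+L(11\log n+1)+57L\le\gamma t.$$
Lemma 4, with $D\subseteq D_0$, now gives a division of cost at most $|S|$.

**The value.** Clients covered by $V(\mathcal T)$ are kept. A disk of $U\cap S^\circ$ keeps its profit, because it is now a link. A disk of $S^\circ$ whose cell avoids $Z$ also keeps its profit, because its core and its clients lie in one component of $\Gamma-Z$.

All other profit belongs to discarded pieces or is bounded by (c). The loss is at most
$$\big(12g\log n+g+L(11\log n+1)+L\big)\frac Pt\le\gamma P.$$
This proves Lemma 7. □

*Proof of Theorem 2.* Set all costs to $1$. For each disk $v_0$, run $\mathrm{Solve}(h,Q,\{v_0\})$ and add $v_0$ to each returned set. Output the best set with at most $k$ disks.

When $v_0$ belongs to an optimal solution, apply Lemmas 6 and 7 with $\alpha=1$ and $\beta=1-\gamma$. They give a connected set of at most $k$ disks that covers weight at least $(1-\gamma)^h\mathbf{OPT}\ge(1-\varepsilon)\mathbf{OPT}$. □

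## 6 Proof of Theorem 3: hardness with two sensing radii

We reduce from the following problem.

> GROUP STEINER TREE ON TREES. Given a tree with edge lengths and groups $A_1,\dots,A_s$ of vertices, find a shortest subtree that meets every group.

Halperin and Krauthgamer [11] show that, for every fixed $\xi>0$, this problem cannot be approximated within $\log^{2-\xi}$ of the input size unless $\mathrm{NP}\subseteq\mathrm{ZTIME}(2^{\mathrm{polylog}\,n})$. Their reduction takes quasi-polynomial time, so it also excludes quasi-polynomial-time algorithms.

By standard rounding, at the loss of a constant factor, we may assume that the lengths $\ell(e)$ are positive integers of polynomial size. We may also assume that no single vertex meets all groups.

**Layout.** Root the tree, and let $\mathrm{lev}(u)$ be the number of edges from $u$ to the root. Give each vertex $u$ a block of consecutive columns: first two columns of its own, then one column for each group containing $u$, and then the blocks of its children. Place the columns at abscissas $0,2,4,\dots,b$, and put $R=\lceil2b/\eta\rceil$. Draw the following wires.

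- The *bar* of $u$ is horizontal, at height $2\,\mathrm{lev}(u)$. It runs from the second column of $u$ to the end of its block.
- The *hairpin* of the edge $e$ from $u$ to its parent starts on the parent's bar, in the first column of $u$. It rises to height $2\,\mathrm{lev}(u)+\kappa\ell(e)$, crosses to the second column, and descends to the bar of $u$.
- For each group $A_j$ containing $u$, a vertical wire rises in the corresponding column from the bar of $u$ to a *tip* at height $4jR$.

Place a router at every integer point of these wires. The two legs of a hairpin contain $2\kappa\ell(e)$ routers above the bar of $u$. The number of all other routers is polynomial and does not depend on $\kappa$. Let $\kappa$ be this number.

Tips have sensing radius $(1+\eta)R$, and all other routers have sensing radius $R$. Client $j$ is placed at $\big(-(1+\eta/2)R,\;4jR\big)$.

**Correctness.** Every router is at distance more than $R$ from every client. Since $b\le\eta R/2$, client $j$ is covered by exactly the tips of group $A_j$. The wires meet only at the junctions described, so the communication graph is the tree formed by the wires.

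A group Steiner tree of length $\ell\ge1$ gives a connected cover with at most $2\kappa\ell+\kappa\le3\kappa\ell$ routers. Conversely, take a connected cover with $m$ routers. The edges whose hairpins it contains entirely form a group Steiner tree of length at most $m/(2\kappa)$. The reduction has polynomial size and preserves approximation ratios up to a factor $3/2$. □

We leave open whether Theorems 1 and 2 can be achieved in polynomial time. For unbounded $R_s/R_c$, we do not know even a polynomial-time constant-factor approximation.
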